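# Belief Propagation, Mixed Cycles, and the Limits of Nearly Acyclic Factorizations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Walsh and Regalia showed that belief propagation is accurate near the set of effectively acyclic factorizations. We determine how far this region can be enlarged when the factors are strictly positive and accuracy is required for all local evidence. For $M$ bits, with distance measured by the total oscillation of the log factors, the largest radius that guarantees log-likelihood ratio error $\epsilon$ lies between $\epsilon/(M+1)$ and $\epsilon/M$. Our main result is a converse. Let $W$ be the largest product of interaction strengths around a cycle that uses more than one factor. The worst-case error of even the best fixed point lies between constant multiples of $W^3$ and $W$, and has order exactly $W$ on factor graphs without 4-cycles. The constants depend on the numbers of bits and factors and on a bound for the log factors. Thus worst-case error $\epsilon$ forces a factorization to lie within $O(\epsilon^{1/(3M)})$ of an effectively acyclic one, and for $M\ge3$ no exponent above $1/M$ is possible. Over any finite alphabets, a positive factorization that is not effectively acyclic has an exact fixed point only for a null set of evidence.**

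***Index Terms*—belief propagation; factor graphs; effectively acyclic factorizations; error lower bounds; information geometry**

## I. Introduction

Belief propagation (BP) computes exact marginals on forests [2], [3]. Walsh and Regalia [1, §V] observed that it remains exact on the larger set $\mathcal F$ of *effectively acyclic* factorizations, which become forests when each factor is split into independent parts. By a continuity argument they then obtained a neighborhood of $\mathcal F$ on which BP is accurate, whatever the girth [1, Thm. 3]. Their estimate of its radius decays exponentially in the product of the number of bits and the number of iterations.

Multiplying the factors by functions of single variables does not change the distance to $\mathcal F$. The guarantee of [1] therefore holds for all local evidence, for example for every output of a memoryless channel with positive likelihoods. This raises two questions. How large can the radius be? And could there be other factorizations, far from $\mathcal F$, with an equally uniform guarantee?

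Earlier work on accuracy mostly provides identities or upper bounds. Weiss [4] computed the error on a single loop. Exact expressions for general graphs follow from reparameterization [5] and the loop series [6], and Ikeda, Tanaka and Amari [7] computed a leading perturbative term. These expressions are signed sums whose terms can cancel. Upper bounds appear in [5], [9], [11], with [9] building on the message error analysis of [8], [10]. Exactness in the presence of loops is known for Gaussian means [13] and for certain zero-temperature models [14]. The recent preprint [15] also studies exactness, though we have not been able to compare with it in full. We know of no earlier lower bound on the error that covers arbitrary overlapping factors.

Two effects make such a bound difficult. Different factors can cancel one another. Also, a factor of high arity can switch an interaction on or off according to the values of other bits, so that fixing the bits outside a cycle may always destroy that cycle. The problem therefore does not reduce to [4] by conditioning.

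We answer the first question in §III, by a short argument in the style of [8] and a nearly matching example. In §IV we express the fixed-point error as a shift of the evidence. Our main result, in §V, bounds this error on both sides in terms of the weight of one cycle. For positive factors of bounded strength, it shows that every factorization with uniformly accurate fixed points is close to $\mathcal F$. Section VI treats exactness over larger alphabets, and §VII lists what remains open.

## II. Background

### A. Belief Propagation in Log Coordinates

Let $M,K\ge2$. A factorization is a list $\theta=(\theta_1,\dots,\theta_K)$ of real functions on $\{0,1\}^M$, the logarithms of the factors. Put $\theta_+=\sum_k\theta_k$. Given evidence $\lambda\in\mathbb R^M$, the posterior is proportional to $\exp(\theta_+(x)+\lambda\cdot x)$.

We call the distribution proportional to $\exp(h(x)+v\cdot x)$ a *tilt* of $e^h$, and write $\Psi_h(v)$ for its vector of bitwise log-likelihood ratios. The desired output is $\Psi_{\theta_+}(\lambda)$. The extrinsic information $\Phi_h(v)=\Psi_h(v)-v$ has components

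$$\Phi_h(v)_i=\log\frac{\sum_z e^{h(1,z)+v_{-i}\cdot z}}{\sum_z e^{h(0,z)+v_{-i}\cdot z}},\tag{1}$$

where $z$ lists the bits other than $x_i$. The messages and beliefs of BP are

$$m_k^{(L+1)}=\Phi_{\theta_k}\Big(\lambda+\sum_{j\ne k}m_j^{(L)}\Big),\qquad \ell^{(L)}=\lambda+\sum_k m_k^{(L)}.$$

Absorbing $\lambda$ into one factor, as in [1], only shifts that factor's message.

Write $\operatorname{osc}h=\max h-\min h$ and $\|\theta\|=\sum_k\operatorname{osc}\theta_k$. From (1),

$$\|\Phi_h(v)-\Phi_{h'}(v)\|_\infty\le\operatorname{osc}(h-h'),\qquad \Big|\frac{\partial\Phi_h(v)_i}{\partial v_j}\Big|\le1.\tag{2}$$

In particular the updated messages are bounded, and fixed points exist by Brouwer's theorem. Define

$$E(\theta)=\sup_\lambda\ \min_{\ell}\ \|\ell-\Psi_{\theta_+}(\lambda)\|_\infty,$$

where $\ell$ ranges over the fixed-point beliefs for evidence $\lambda$. Define $\bar E(\theta)$ in the same way with a maximum over $\ell$.

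Whenever $\|\theta\|\le B$ is assumed, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $M,K,B$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

### B. Mixed Cycles

Let $\partial_ih=h|_{x_i=1}-h|_{x_i=0}$. For $i\ne j$ put

$$w_k(ij)=\max_x|\partial_i\partial_j\theta_k(x)|,$$

a variant of the potential strengths of [8], [10]. Form a multigraph on the bits with an edge $(ij,k)$ of *color* $k$ and weight $w_k(ij)$ whenever this weight is positive. The weight $w(A)$ of an edge set $A$ is the product of its edge weights.

A *mixed cycle* is a simple cycle, possibly of length two, with at least two colors. Let $W(\theta)$ be the largest weight of a mixed cycle, or zero if there is none.

Expand $\theta_k=\sum_S\theta_{k,S}\prod_{i\in S}x_i$. We call the coefficients with $|S|\ge2$ *coordinates*. Since coefficients are iterated differences,

$$w_k(ij)\asymp\max_{S\ni i,j}|\theta_{k,S}|.\tag{3}$$

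The *blocks* of $\theta_k$ are the connected components in color $k$, including singletons. They give the finest splitting of $\theta_k$ into functions of disjoint sets of bits. Hence $\theta\in\mathcal F$ exactly when the bipartite graph of bits and blocks is a forest. Put $d(\theta)=\inf_{\theta^0\in\mathcal F}\|\theta-\theta^0\|$.

We add edge sets modulo 2. An edge set with all degrees even is *unbalanced* if some vertex has odd degree in some color, and *balanced* otherwise. A cycle is unbalanced exactly when it is mixed, and sums of balanced sets are balanced. Decomposing into cycles shows that every unbalanced set contains a mixed cycle.

**Lemma 1:** $\theta\in\mathcal F$ if and only if $W(\theta)=0$.

*Proof:* In a mixed cycle, replace each maximal arc of one color by the block containing it. This gives a closed nonbacktracking walk in the bipartite graph, which is therefore not a forest. Conversely, in a cycle of the bipartite graph, replace each block by a path of its color joining the two neighboring bits. The resulting edge set is unbalanced. ■

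A *square* is a pair $i\ne j$ together with an assignment of the other bits. We call $\theta$ *separated* if, on every square, $\partial_i\partial_j\theta_k\ne0$ for at most one $k$. This holds whenever the factor graph has no 4-cycles, since two factors then share at most one bit.

## III. The Radius of the Region of Good Behavior

**Theorem 1:**

(a) For every $\theta$, every $\lambda$, all initial messages and all $L\ge M$,
$$\|\ell^{(L)}-\Psi_{\theta_+}(\lambda)\|_\infty\le(M+1)\,d(\theta).$$
In particular, $\bar E(\theta)\le(M+1)d(\theta)$.

(b) For every $\delta>0$, we have $\sup\{E(\theta):d(\theta)\le\delta\}\ge M\delta$.

*Proof:* (a) Fix $\theta^0\in\mathcal F$ and put $\delta_k=\operatorname{osc}(\theta_k-\theta_k^0)$. Let $m^0$ be the fixed point for $\theta^0$, whose beliefs are exact [1], [3]. Put $\varepsilon^{(L)}_{k,i}=|m^{(L)}_{k,i}-m^0_{k,i}|$. If $S$ is the block of $\theta_k^0$ containing $i$, then (2) gives

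$$\varepsilon_{k,i}^{(L+1)}\le\delta_k+\sum_{j\in S\setminus\{i\}}\ \sum_{k'\ne k}\varepsilon_{k',j}^{(L)}.$$

Unroll this recursion in the forest, starting from all messages into $i$. It terminates within $M$ levels and meets each block at most once. Each factor has at most $M$ blocks, so the belief at $i$ is within $M\sum_k\delta_k$ of the exact answer for $\theta^0$. By (2), the exact answers for $\theta$ and $\theta^0$ differ by at most $\sum_k\delta_k$.

(b) Let $\chi$ be the indicator that all bits agree. Take $\theta_1=A\chi$, $\theta_2=\delta\chi$, all other $\theta_k=0$, and $\lambda=(t,\dots,t)$. Then $d(\theta)\le\delta$. Let $A\to\infty$ and then $t\to\infty$.

At any fixed point $|m_{2,j}|\le\delta$, so $m_{1,i}=\sum_{j\ne i}(t+m_{2,j})+o(1)$. All inputs to the second factor therefore tend to $+\infty$, and (1) gives $m_{2,i}=\delta+o(1)$. Every belief is thus $Mt+M\delta+o(1)$, while the exact answer is $Mt+o(1)$. ■

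**Remark:** In [1, App. A], distances between lists of factor log coordinates are Euclidean. The Euclidean distance $d_2$ to $\mathcal F$ satisfies $d\le\sqrt{2K}\,d_2$, and an error vector $\Delta$ of log-likelihood ratios has squared norm $K2^{M-2}\big(\sum_i\Delta_i^2+(\sum_i\Delta_i)^2\big)$.

In (b), take instead $\theta_k=\frac{\delta}{K-1}\prod_ix_i$ for all $k\ge2$. Then $d_2\le\delta/\sqrt{K-1}$. Starting from zero messages, every $\Delta_i$ tends to $(M-1)\delta$ from the third iteration on. Together with (a), this shows that the best constant valid for all large $L$ in these norms is $\Theta(KM^22^{M/2})$. The estimate in [1] exceeds $2^{M(L+1)}$.

## IV. The Error as a Shift of the Evidence

From here on assume $\|\theta\|\le B$. As in the geometric treatments [7], [12], we describe a fixed point through the tilts that share its marginals.

### A. The Defect

Let $\operatorname{osc}h\le B$. The Jacobian of $\Psi_h$ is $(\operatorname{diag}\Sigma)^{-1}\Sigma$, where $\Sigma$ is the covariance matrix of the tilt. Its entries lie in $[-1,1]$. The tilt has density between $e^{-B}$ and $e^B$ relative to a product distribution. If $\Sigma_0$ is the diagonal covariance of the latter, then $e^{-B}\Sigma_0\preceq\Sigma\preceq e^B\Sigma_0$. The Jacobian determinant is therefore at least $e^{-2BM}$.

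Since $\Phi_h$ is bounded, $\Psi_h$ is proper, and hence is an analytic diffeomorphism of $\mathbb R^M$. Its derivatives in $(h,v)$ are differences of cumulants of bounded variables. Consequently every derivative of positive order of $\Psi_h$ or $\Psi_h^{-1}$, in $h$ and the argument, is bounded uniformly in the argument.

Put $U_h(\ell)=\ell-\Psi_h^{-1}(\ell)$, and define the *defect*

$$D(\theta,\ell)=\sum_kU_{\theta_k}(\ell)-U_{\theta_+}(\ell),\qquad \|D(\theta)\|=\sup_\ell\|D(\theta,\ell)\|_\infty.$$

Since $U_{h+a\cdot x}=U_h+a$, the defect depends on $\theta$ only through its coordinates.

**Lemma 2** (Defect and Error)**:** A vector $\ell$ is a fixed-point belief for evidence $\lambda$ if and only if

$$\ell=\Psi_{\theta_+}\big(\lambda+D(\theta,\ell)\big).\tag{4}$$

Moreover, $E(\theta)\asymp\bar E(\theta)\asymp\|D(\theta)\|$.

*Proof:* The fixed-point equations say that $\Psi_{\theta_k}(\ell-m_k)=\ell$, or equivalently $m_k=U_{\theta_k}(\ell)$. Substituting in $\ell=\lambda+\sum_km_k$ gives (4). As $\Psi_{\theta_+}$ is bi-Lipschitz, the error of this fixed point is $\asymp\|D(\theta,\ell)\|_\infty$. Thus $\bar E\lesssim\|D\|$.

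Given any $\ell^*$, take $\lambda=\Psi_{\theta_+}^{-1}(\ell^*)$ and let $\ell$ be the best fixed-point belief. Then
$$\|D(\theta,\ell^*)\|_\infty\lesssim\|D(\theta,\ell)\|_\infty+\|\ell-\ell^*\|_\infty\lesssim E.\qquad■$$

**Lemma 3** (Fixing a Bit)**:** Restricting all factors to a facet $x_u=0$ or $x_u=1$ does not increase $\|D\|$. Furthermore, let $\nu$ be any tilt of $e^{\theta_+}$ on the facet $x_u=0$. Let $\nu_k$ be the tilt of $e^{\theta_k}$ on that facet with the same bit marginals. Then

$$\Big|\sum_k\log\mathbb E_{\nu_k}e^{\partial_u\theta_k}-\log\mathbb E_\nu e^{\partial_u\theta_+}\Big|\le\|D(\theta)\|.\tag{5}$$

*Proof:* Let $\ell_u\to-\infty$ with $\ell_{-u}$ fixed. The vector $v=\Psi_h^{-1}(\ell)$ stays within bounded distance of $\ell$. Every limit point of $v_{-u}$ solves the corresponding equation on the facet, whose solution is unique. Now use $U_h(\ell)=\Phi_h(v)$ and (1). The components of $D$ other than $u$ converge to the defect on the facet, and component $u$ converges to the expression in (5). The other facet is symmetric. ■

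### B. Expansion over Mixed Cycles

A coordinate $(k,S)$ *covers* the edges $(ij,k)$ with $i,j\in S$. A set $T$ of coordinates is *cyclic* if the edges it covers contain a mixed cycle. Write $\theta^T$ for the product of the coordinates in $T$.

**Lemma 4:** We have

$$D(\theta,\ell)=\sum_{T\text{ cyclic}}\theta^T R_T(\theta,\ell),\tag{6}$$

where $R_T$ depends only on $\ell$ and the coordinates in $T$, and is bounded and Lipschitz in $\theta$ uniformly in $\ell$. Each cyclic $T$ covers the edges of some mixed cycle by distinct members. Consequently $\|D\|\lesssim W$.

*Proof:* Let $\theta_Q$ retain only the coordinates in $Q$, and put
$$D_T=\sum_{Q\subseteq T}(-1)^{|T\setminus Q|}D(\theta_Q,\ell).$$
Möbius inversion gives $D=\sum_TD_T$. If $T$ is not cyclic, every such $\theta_Q$ lies in $\mathcal F$, so $D_T=0$. In general $D_T=\theta^TR_T$, where $R_T$ is the average over a box of the mixed derivative of $D$ in the coordinates of $T$. The derivative bounds above give the stated properties of $R_T$.

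Take a shortest mixed cycle covered by $T$. If one member covered two of its edges, that member would cover a triangle on three of its vertices. Some side of this triangle is not an edge of the mixed cycle. That side is either a chord or parallel to an edge of another color. Both cases give a shorter mixed cycle, a contradiction. The last assertion now follows from (3). ■

## V. Lower Bounds for Cyclic Factorizations

The terms of (6) can cancel, so a lower bound takes more work. The argument has three parts:

- For separated factorizations, the leading terms cannot cancel for all evidence.
- Any failure of separation is detected by the defect on a single square.
- A factorization with small defect is therefore close to a separated one.

### A. The Heaviest Mixed Cycle Controls the Error

**Prop. 1:** If $\theta$ is separated and $\|\theta\|\le B$, then $W(\theta)\lesssim\|D(\theta)\|$.

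This is the central step, and it is proved in Appendix B. For the second step, let $\eta(\theta)$ be the maximum over squares of the second largest of the numbers $|\partial_i\partial_j\theta_k|$, $1\le k\le K$.

**Lemma 5:** We have $\eta^3\lesssim\|D\|$. If $K=2$, then $\eta^2\lesssim\|D\|$.

*Proof:* Restrict to a square and discard affine terms, so that $\theta_k=J_kx_1x_2$. Put $f_k=e^{J_k}-1$ and $f=e^{\sum_kJ_k}-1$, and note that $|f_k|\asymp|J_k|$. Applying (5) with $u=1$ and $\nu(x_2=1)=y$ gives

$$\prod_k(1+f_ky)-(1+fy)=O(\|D\|),\qquad 0<y<1.$$

Hence the elementary symmetric polynomials $\sigma_2,\sigma_3$ of the $f_k$ are $O(\|D\|)$. For $K=2$ we have $\sigma_2=f_1f_2$, which suffices.

In general, the power sums $p_j=\sum_kf_k^j$ satisfy $p_2=p_1^2+O(\|D\|)$ and $p_3=p_1^3+O(\|D\|)$. Order the factors so that $|f_1|\ge|f_2|\ge\cdots$. Then

$$\|D\|\gtrsim p_2^{3/2}-|p_3|\ge p_2\big(\sqrt{p_2}-|f_1|\big)\ge\tfrac12\sqrt{p_2}\,(p_2-f_1^2)\ge\tfrac12|f_2|^3.\qquad■$$

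**Theorem 2:** For all $M,K,B$ there are $c,C>0$ such that every factorization with $\|\theta\|\le B$ satisfies

$$c\,W(\theta)^a\le E(\theta)\le\bar E(\theta)\le C\,W(\theta).$$

Here $a=3$ in general, $a=2$ if $K=2$, and $a=1$ if $\theta$ is separated.

*Proof:* The upper bound and the separated case follow from Lemmas 2 and 4 and Prop. 1.

For general $\theta$, choose on each square a factor maximizing $|\partial_i\partial_j\theta_k|$. Require the second differences of all other factors on that square to vanish. These homogeneous linear equations define a subspace of separated factorizations, and $\theta$ satisfies each of them to within $\eta$. Only finitely many such systems exist, so the subspace contains a $\theta'$ with $\|\theta-\theta'\|\lesssim\eta$.

Both $W$ and $\|D\|$ are Lipschitz on bounded sets. Prop. 1, with a larger value of $B$, gives

$$W(\theta)\lesssim W(\theta')+\eta\lesssim\|D(\theta')\|+\eta\lesssim\|D(\theta)\|+\eta.$$

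Apply Lemmas 5 and 2, noting that $\|D\|$ is bounded. ■

**Corollary 1** (Converse to Exactness)**:** If $\theta\notin\mathcal F$, the set of $\lambda$ for which some fixed point has exact beliefs has Lebesgue measure zero.

*Proof:* By (4), this is the zero set of the analytic map $\lambda\mapsto D(\theta,\Psi_{\theta_+}(\lambda))$. By Lemma 1 and Theorem 2, the map is not identically zero. ■

**Corollary 2** (Converse to the Region of Good Behavior)**:** Under the hypotheses of Theorem 2,

$$d(\theta)^{aM}\lesssim E(\theta)\le(M+1)\,d(\theta).$$

*Proof:* We may assume $\theta\notin\mathcal F$. Let $\tau$ be the maximum, over mixed cycles, of the smallest edge weight. Delete every coordinate that covers an edge of weight at most $\tau$. By (3), this moves $\theta$ by $O(\tau)$. All surviving edges originally had weight above $\tau$, so no mixed cycle survives. Thus $d\lesssim\tau$. Cycles have at most $M$ edges and $\tau\le2B$, so $\tau^M\lesssim W$. Apply Theorems 1 and 2. ■

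### B. Sharpness

**Example 1** (The exponent must be at least $M$)**:** For $M\ge3$ and small $t>0$, take $\theta_1=t\sum_{i<M}x_ix_{i+1}$ and $\theta_2=tx_Mx_1$, with all other $\theta_k=0$. This factorization is separated, so $E\asymp W=t^M$. Every member of $\mathcal F$ lacks one of these $M$ edges, so $t/2\le d\le t$. Corollary 2 is thus optimal for separated factorizations, and its general exponent is optimal to within a factor of three.

**Example 2** (Cancellation occurs)**:** Fix $s>0$ and take
$$\theta_1=sx_1x_2+tx_1x_3,\qquad\theta_2=sx_2x_3-tx_1x_3.$$
Then $W=s^2t$ for small $t>0$. Because $D$ vanishes on $\mathcal F$, the map $h\mapsto U_h$ is additive over the two edges of each of $\theta_1$, $\theta_2$ and $\theta_+$. Hence $D=U_{tx_1x_3}+U_{-tx_1x_3}=O(t^2)$. The exponent $a=2$ in Theorem 2 is therefore optimal for two factors.

**Example 3** (Positivity is needed)**:** On four bits, let $g_1$ be the indicator that all bits agree. Let $g_2$ equal $3/2$ at $1100$ and $0011$, equal $1/2$ at $1010$ and $0101$, and equal $1$ elsewhere. Both factors couple bits 1 and 2, so the factorization is not effectively acyclic.

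When all inputs to $g_2$ are equal, its deviations from $1$ cancel in every bit marginal, and it sends zero messages. Thus $m_2=0$, $m_{1,i}=\sum_{j\ne i}\lambda_j$ is a fixed point. Its beliefs $\sum_j\lambda_j$ are exact for every $\lambda$.

**Remark:** The lower bounds concern fixed points, and so apply to every run whose messages converge. They do not apply to arbitrary early stopping. For instance, if $\theta_+=0$, the beliefs formed from zero initial messages are already exact.

## VI. Extension to Larger Alphabets

Now let each variable range over a finite alphabet of size at least two, with evidence given by arbitrary positive functions of single variables. An edge $(ij,k)$ is present if some second difference of $\theta_k$ in variables $i,j$ is nonzero. Lemma 1 holds unchanged.

**Theorem 3:** Corollary 1 holds for strictly positive factors over arbitrary finite alphabets.

*Proof:* Use log probability ratios relative to reference symbols. The map $\Psi_h$ is again an analytic diffeomorphism, being the mean map of a minimal exponential family written in these coordinates. Equation (4) is unchanged, so it suffices to prove $D\not\equiv0$.

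Sending some marginal probabilities to zero, as in Lemma 3, shows that the identity $D\equiv0$ passes to subalphabets. By the binary case, it is enough to show that any one variable $u$ can be restricted to two symbols while retaining a mixed cycle.

Take a shortest mixed cycle $C$. Call an edge $(pq,k)$ not incident to $u$ *sensitive* if one of its second differences depends on $x_u$. In that case $(up,k)$ and $(uq,k)$ are also edges. Edges that are not sensitive survive any restriction of $u$.

Suppose $u\notin C$. If $C$ has length at least three, any two of its sensitive edges are adjacent and have the same color. Otherwise there is a shorter mixed cycle through $u$, by the length count in Step 1 of Appendix B. Hence $C$ has at most two sensitive edges, and we retain a symbol witnessing each.

Suppose $u\in C$. A sensitive edge of $C$ would let us close both paths from $u$ to its endpoints, and one of the resulting shorter cycles would be mixed. So only the two edges at $u$ matter. Each such edge $(uq,k)$ defines an equivalence relation on symbols: $s\sim s'$ if $\theta_k(s,\cdot)-\theta_k(s',\cdot)$ does not depend on $x_q$. Both relations have at least two classes, so some pair of symbols is inequivalent in both. We retain that pair. ■

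## VII. Conclusions and Extensions

For positive factors, the set $\mathcal F$ of [1] is precisely the set on which BP has exact fixed points for all evidence. For bits, the guaranteed radius around it can be raised to $\epsilon/(M+1)$ but not beyond $\epsilon/M$. For factors of bounded strength, every factorization with worst-case fixed-point error $\epsilon$ lies within $O(\epsilon^{1/(3M)})$ of it. Substantially different guarantees must therefore relax one of these conditions, for example by using the distribution of the evidence.

The constants in Theorem 2 come from compactness, and we do not estimate their dependence on $M$, $K$ or $B$. For $M\ge3$, the best general exponent in Corollary 2 remains undetermined between $M$ and $3M$. Example 3 shows that factors with zeros require a different classification.

## Appendix A: A Covariance Lemma

**Lemma 6:** Let $\mu$ be a distribution on $\{0,1\}^V$ with all masses at least $\kappa>0$, and let $p\in V$. Suppose that $\max|\partial_p\alpha|\ge\kappa\operatorname{osc}\alpha>0$ and $\max|\partial_p\beta|\ge\kappa\operatorname{osc}\beta>0$. Then some tilt of $\mu$ by a vector in $[-1,1]^V$ satisfies

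$$|\operatorname{Cov}(\alpha,\beta)|\ge c\,\operatorname{osc}\alpha\,\operatorname{osc}\beta,$$

where $c>0$ depends only on $\kappa$ and $|V|$.

*Proof:* Normalize both functions to have minimum 0 and maximum 1. By compactness, it suffices to show that the covariance cannot vanish for all these tilts.

Put $Z_\phi(y)=\sum_s\mu(s)\phi(s)\prod_iy_i^{s_i}$. Vanishing covariance gives the polynomial identity $Z_1Z_{\alpha\beta}=Z_\alpha Z_\beta$. Let $P$ be an irreducible factor of $Z_1$ involving $y_p$. It divides $Z_\alpha$ or $Z_\beta$, say the former. Write $Z_1=PQ$ and $Z_\alpha=PQ'$.

These polynomials have degree at most one in each variable, so $Q$ and $Q'$ involve none of the variables of $P$. Comparing coefficients expresses $\alpha(s)$ as a ratio of coefficients of $Q'$ and $Q$. Thus $\alpha$ does not depend on $s_p$, a contradiction. ■

## Appendix B: Proof of Proposition 1

We use induction on $M$. For $M=2$, separation gives $W=0$.

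Suppose the claim fails for some $M\ge3$. Then there is a sequence of separated factorizations with $\|\theta\|\le B$, $W>0$ and $\|D\|=o(W)$. Restrictions to facets are separated. By Lemma 3 and induction, all their mixed cycles have weight $o(W)$.

Asymptotic notation now refers to this sequence. We pass to subsequences finitely many times, so that the multigraph is fixed and each comparison below has one of the outcomes $a=o(b)$ or $a\gtrsim b$. Edge weights are bounded above, so omitting edges lowers a product of weights by at most a constant factor. A mixed cycle is *heavy* if its weight is $\asymp W$.

Say that $u\notin\{p,q\}$ *gates* the edge $(pq,k)$ *at* $t\in\{0,1\}$ if the weight of that edge on the facet $x_u=1-t$ is $o(w_k(pq))$. We use two facts.

**(G1)** *A vertex outside a heavy cycle gates two distinct edges of it, at opposite values.* Indeed, the cycle has weight $o(W)$ on both facets, while each edge retains its full weight on at least one.

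**(G2)** *If every vertex of a set $Q$ gates $(pq,k)$, then $w_k(e)\gtrsim w_k(pq)$ for every pair $e\subseteq Q\cup\{p,q\}$.* To see this, take the iterated difference of $\partial_p\partial_q\theta_k$ over $Q$ at a maximizing assignment. One term has size $w_k(pq)$ and the others are negligible. The same iterated difference is at most $2^{|Q|}w_k(e)$ in absolute value.

### A. Some Heavy Cycle Has Length Two

Let its colors be 1 and 2, with weights $a_1\ge a_2$. By (G1) and (G2), every pair of bits has weight $\gtrsim a_1$ in color 1 and $\gtrsim a_2$ in color 2. Since $W\asymp a_1a_2$, these weights are $\asymp a_1$ and $\asymp a_2$, and every pair carries a heavy cycle.

For each $u$, choose a pair avoiding $u$. Complementing $x_u$ if necessary, we may assume that $u$ gates the color 1 edge on this pair at 0, and the color 2 edge at 1. Apply (G2) on the facet $x_u=0$. All pairs there have weight $\gtrsim a_1$ in color 1, so all other colors have weights $o(a_2)$ there. Likewise, color 1 has weights $o(a_1)$ on $x_u=1$.

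This holds for every $u$. Modulo affine functions, therefore,

$$\theta_1=\alpha_1\prod_i(1-x_i)+o(a_1),\qquad \theta_k=\alpha_k\prod_ix_i+o(a_2)\quad(k\ge2),$$

with $|\alpha_1|\asymp a_1$ and $|\alpha_2|\asymp a_2$. On a square whose other bits all equal 1, the second difference of $\theta_2$ is nonzero. Separation then forces $\alpha_k=o(a_2)$ for $k\ge3$.

Every term of (6) contains coordinates of two colors. Dropping the error terms above and all factors $k\ge3$ thus changes $D$ by $o(W)$.

Apply (5) to the two remaining factors on the facet $x_1=0$, with $\nu(z)\propto\exp(\alpha_1\mathbf 1[z=\mathbf 0])$. Put

$$N=M-1,\qquad q=\frac{2^N}{2^N+e^{\alpha_1}-1},\qquad b=e^{\alpha_2}-1.$$

Each bit has mean $q/2$ under $\nu$, and $\nu_2$ is the product distribution with these means. Also $\nu_1=\nu$. Hence

$$\mathbb E_{\nu_1}e^{\partial_1\theta_1}=q,\qquad\mathbb E_{\nu_2}e^{\partial_1\theta_2}=1+b(q/2)^N,\qquad\mathbb E_\nu e^{\partial_1\theta_+}=q(1+b2^{-N}).$$

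The left side of (5) is

$$\Big|\log\frac{1+b2^{-N}q^N}{1+b2^{-N}}\Big|\asymp|\alpha_1\alpha_2|\asymp W,$$

contradicting $\|D\|=o(W)$.

### B. Every Heavy Cycle Has Length at Least Three

Let $C=b_1\cdots b_n$ be a shortest heavy cycle, with indices modulo $n$. Let its edge $b_ib_{i+1}$ have color $c_i$ and weight $w_i$, so that $W\asymp\prod_iw_i$.

**Step 1: The bits form a ring of layers.** Let $u\notin C$ gate edges $e,e'$ of $C$. Removing these edges leaves two paths $P,P'$, possibly single vertices, with $n-2$ edges in total. Join $u$ to the ends of either path, using the colors of $e$ and $e'$. By (G2), both resulting closed walks have weight $\gtrsim W$.

If $e,e'$ had different colors, both walks would be mixed cycles, and one would have length at most $(n+2)/2<n$. So their colors agree. One path, say $P$, contains another color, and yields a heavy cycle of length $n-|P'|$, where $|P'|$ counts edges. Thus $P'$ is a single vertex $b_i$.

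Assign $u$ to this $b_i$. Let the *layer* $V_i$ consist of $b_i$ and the vertices assigned to it. The layers partition the bits, and

$$|V_i|>1\ \Longrightarrow\ c_{i-1}=c_i.\tag{7}$$

Call an edge or coordinate *native* if, for some $i$, it has color $c_i$ and lies within $V_i\cup V_{i+1}$. Call it *foreign* otherwise.

By (G2), every pair in $V_i\cup V_{i+1}$ has weight $\gtrsim w_i$ in color $c_i$. Any choice of one vertex per layer therefore gives a heavy native cycle, which we call a *transversal*. By the maximality of $W$, native edges between $V_i$ and $V_{i+1}$ have weight $\asymp w_i$.

Let $p\in V_i$ and $q\in V_{i+1}$, let $u$ lie in a third layer, and suppose $k\ne c_j$ for some $j\ne i$. Then

$$\min\{w_k(up),w_k(uq)\}=o(w_i).\tag{8}$$

Otherwise, take a transversal through $p,q,u$, remove its edge $pq$, and split the remaining path at $u$. One part contains a color other than $k$. Closing it with an edge of color $k$ gives a heavy cycle shorter than $n$.

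**Step 2: Foreign edges have weight $o(1)$ and lie on no heavy cycle.** Let $f=(pq,k)$ be foreign.

*(i) The endpoints lie in different layers.* A transversal through $p,q$ splits into arcs $A,A'$. We first show that neither $f+A$ nor $f+A'$ is heavy.

By the minimality of $n$, the only possibility is that $p\in V_i$, $q\in V_{i+1}$, and $f$ forms a heavy cycle with the long arc. Then $w(f)\gtrsim w_i$, and $k\ne c_j$ for some $j\ne i$. By separation, $\partial_p\partial_q\theta_k$ vanishes wherever $\partial_p\partial_q\theta_{c_i}\ne0$. Hence flipping some bit $u$ changes it by $\gtrsim w_i$ at some assignment, and so $w_k(up),w_k(uq)\gtrsim w_i$.

By (8), $u\in V_i\cup V_{i+1}$. If $u\in V_i$, then by (7) the pair $up$ carries a mixed cycle of length two and weight $\gtrsim w_iw_{i-1}\gtrsim W$, which is excluded. The case $u\in V_{i+1}$ is symmetric.

The cycles $f+A$ and $f+A'$ sum to a transversal, so one of them, say $f+A$, is mixed. It is not heavy, and $w(A)w(A')\asymp W$. Therefore $w(f)=o(w(A'))=o(1)$.

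Suppose $f$ lies on a heavy cycle $C'$. If $C'+f+A'$ were unbalanced, it would contain a mixed cycle of weight

$$\gtrsim w(C')\,w(A')/w(f)\gg W,$$

which is impossible. So this set is balanced. It follows that $f+A'$ is mixed, whence $w(f)=o(w(A))$. It also follows that $C'+f+A$ is unbalanced. The same contradiction now arises with $A$ in place of $A'$.

*(ii) Both endpoints lie in $V_i$.* Put $\omega=\max(w_{i-1},w_i)$. The native edge parallel to $f$ has weight $\gtrsim\omega$, so $w(f)\,\omega=o(W)$. In particular $w(f)=o(1)$.

Suppose $f$ lies on a heavy cycle $C'$. It suffices to find another edge of $C'$ of weight $\lesssim\omega$, since then $w(C')=o(W)$. If $C'$ leaves $V_i$, it does so by a native edge, by (i), and this edge will do.

Otherwise $b_{i+1}$ gates an edge $e\ne f$ of $C'$. By (G2), some edge between $V_i$ and $V_{i+1}$ has weight $\gtrsim w(e)$. If that edge is native, its weight is $\lesssim w_i$. If it is foreign, it forms a mixed cycle with the parallel native edge, so its weight is $\lesssim W/w_i\lesssim w_{i-1}$. In both cases $w(e)\lesssim\omega$.

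**Step 3: Foreign coordinates can be deleted.** We make three observations.

- Every foreign coordinate covers a foreign edge. (When $n=3$ and it meets all three layers, this is because the $c_i$ are not all equal.) Thus every foreign coordinate is $o(1)$.
- A foreign coordinate of color $c_i$ meeting both $V_i$ and $V_{i+1}$ also meets a third layer. By (3) and (8), it is $o(w_i)$.
- Every heavy cycle contains a native edge between $V_i$ and $V_{i+1}$ for every $i$. Indeed, all its edges are native. At a change of color it passes through a singleton layer, by (7), with one edge to each neighboring layer. The rest of the cycle avoids that layer and must go around the ring.

Consider a term of (6) with $|\theta^T|\gtrsim W$. By Lemma 4, distinct members of $T$ cover the edges of a heavy cycle. Among them are $n$ coordinates, the $i$th of which has color $c_i$, meets $V_i$ and $V_{i+1}$, and has size $\lesssim w_i$. Each of these must have size $\asymp w_i$, and all other members of $T$ must have size $\asymp1$. Hence $T$ contains only native coordinates.

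Deleting the foreign coordinates therefore changes $D$ by $o(W)$. After this deletion, and after discarding affine terms, we still have $\|D\|=o(W)$, and

$$\theta_k=\sum_{i:\,c_i=k}\psi_i(z_i,z_{i+1}),$$

where $z_i$ lists the bits in $V_i$ and the $\psi_i$ are bounded. All second differences of $\psi_i$ between its two layers are $\lesssim w_i$. By (3) and the second observation, $\max|\partial_{b_i}\partial_{b_{i+1}}\psi_i|\asymp w_i$.

**Step 4: The ring has defect $\gtrsim W$.** Relabel so that $c_n\ne c_1$. Then $V_1=\{b_1\}$. On the facet $x_{b_1}=0$, let $\nu$ be the tilt of $e^{\theta_+}$ by vectors $v_i\in[-1,1]^{V_i}$, $2\le i\le n$, to be chosen below. Under $\nu$, the layers $z_2,\dots,z_n$ form a Markov chain. Put

$$r(z_2)=e^{\partial_{b_1}\psi_1},\qquad r'(z_n)=e^{\partial_{b_1}\psi_n}.$$

Let $\psi_1,\dots,\psi_j$ be the maximal initial run of color $c_1$. Its bits meet the rest of the chain only in the singleton $V_{j+1}$, and they occur in no other term of color $c_1$. So the marginals of $\nu$ and $\nu_{c_1}$ on these bits are both tilts of $e^{\psi_1+\dots+\psi_j}$. They have the same bit marginals, so they coincide. Thus $\mathbb E_{\nu_{c_1}}r=\mathbb E_\nu r$, and similarly $\mathbb E_{\nu_{c_n}}r'=\mathbb E_\nu r'$. Now (5) gives

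$$\|D\|\ge\Big|\log\frac{\mathbb E_\nu[rr']}{\mathbb E_\nu r\;\mathbb E_\nu r'}\Big|\gtrsim|\operatorname{Cov}_\nu(r,r')|.\tag{9}$$

Let $\beta_i(s)=\mathbb E_\nu[r'\mid z_i=s]$. Among the tilt vectors, it depends only on $v_{i+1},\dots,v_n$. We choose these in decreasing order of index so that

$$\operatorname{osc}\beta_i\asymp\max|\partial_{b_i}\beta_i|\asymp w_i\cdots w_n.\tag{10}$$

For $i=n$ this holds because $\beta_n=r'$. Suppose it holds for $i+1$. For states $s,s'$ of $V_i$, put $\rho=\exp(\psi_i(s',\cdot)-\psi_i(s,\cdot))$. Then $\rho\asymp1$, $\operatorname{osc}\rho\lesssim w_i$, and

$$\beta_i(s')-\beta_i(s)=\frac{\operatorname{Cov}_\nu(\rho,\beta_{i+1}\mid z_i=s)}{\mathbb E_\nu[\rho\mid z_i=s]}.$$

This gives the upper bounds in (10). For the lower bounds, choose $s,s'$ differing only at $b_i$ such that $\max|\partial_{b_{i+1}}\rho|\gtrsim w_i$. The conditional law of $z_{i+1}$ is the tilt by $v_{i+1}$ of a distribution with masses $\gtrsim1$. Lemma 6 supplies a $v_{i+1}$ for which the covariance has size $\gtrsim w_i\cdots w_n$. This proves (10).

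Finally, $\operatorname{osc}r\asymp\max|\partial_{b_2}r|\asymp w_1$. One more application of Lemma 6 supplies $v_2$ with

$$|\operatorname{Cov}_\nu(r,r')|=|\operatorname{Cov}_\nu(r,\beta_2)|\gtrsim w_1\cdots w_n\asymp W.$$

By (9), this contradicts $\|D\|=o(W)$ and completes the induction. ■
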